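# The Sample Complexity of Identifying an ℓ₁-Optimal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how fast a nearly ℓ₁-optimal model with prescribed poles can be identified from $n$ noisy samples, when the system is only known to lie within a bounded distance of the model class. The guarantee must hold for all such systems on a single noise event. For lightly damped classes the answer depends on the arithmetic of the poles. The optimal excess error is of order $\sqrt{\log\log n/n}$ if and only if every pole angle is a rational multiple of $\pi$. For almost every such class with a resonant pair it is of order $\sqrt{\log^*n\,\log\log n/n}$, where $\log^*$ is the iterated logarithm. A chirp input and a smooth convex fit attain these rates, and the lower bounds hold for every bounded input. If the noise event may depend on the system, the rate is $n^{-1/2}$ exactly when the angles are rational. The optimal model itself cannot be identified uniformly in any lightly damped class.

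**Keywords:** robust identification, unmodeled dynamics, ℓ₁ approximation, sample complexity, Diophantine approximation

## I. INTRODUCTION

A model intended for robust control is judged by the size of the dynamics it leaves out. When signals are measured by their amplitude, that size is the ℓ₁ norm of the residual impulse response. One would therefore like to find, from data, the member of a model class closest to the system in ℓ₁. Common classes are subspaces with prescribed poles, such as Laguerre and Kautz models [8], [15].

Restricted-complexity identification has been studied with worst-case noise [4] and with a mixture of stochastic noise and unmodeled dynamics [14], [16]. Wang and Yin [16] control the worst-case probability of a large error. Saligrama [11] controls the probability that the worst-case error is large, which is a stronger requirement. For a linear functional in Gaussian noise, the moment versions of these criteria agree up to constants [3]. Minimax rates are also known for estimating finite impulse responses in $\mathcal H_\infty$ [13].

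The best ℓ₁ model, however, is a nonlinear function of the system. Section V-E of [11] proposes to estimate finitely many taps and fit them in ℓ₁, and gives no rate. About $\log n$ taps matter, so the usual perturbation argument bounds the excess error of such a fit by $O(\log n/\sqrt n)$. Uniqueness and continuity of best ℓ₁ approximations are classical subjects [2], [10], but we know of no sharp statistical bounds for this problem.

We ask whether finding a nearly best model with $m$ parameters is a parametric problem, with error $n^{-1/2}$. In general it is not, for two reasons. First, a system chosen after the noise can make the decision hinge on the noisiest relevant taps. This costs $\sqrt{\log\log n}$. Second, a damped sinusoid with irrational frequency can pass close to zero at many widely separated times, so that many taps matter equally. This costs a further $\sqrt{\log^*n}$.

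Section II states the results and Section III contains the arithmetic. Sections IV and V prove the upper and lower bounds. Section VI treats convergence of the model itself. Besides standard convex analysis, we borrow the idea of smoothing the absolute loss [7], a sign recursion used in one-bit quantization [5] and for self-affine sets [6], and Riesz products [17].

*a) Notation:* A system is identified with its impulse response $H=(H_k)_{k\ge0}$. The left shift is $(TH)_k=H_{k+1}$, and $P_L$ keeps the first $L$ taps. The number of times the logarithm must be applied to bring $t$ to at most $1$ is $\log^*t$. We write $\chi=\log\log n$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the model class and on $\gamma,\sigma,\xi$ below. Throughout, $n$ is sufficiently large.

## II. PROBLEM FORMULATION

Fix poles $\lambda_1,\dots,\lambda_m$, possibly repeated and closed under conjugation, with $0<|\lambda_i|<1$. The model class is the real vector space
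$$\mathcal G=\Big\{b(z^{-1})\big/\textstyle\prod_i(1-\lambda_iz^{-1}):\ \deg b<m\Big\}.$$
Its elements are the solutions of the recurrence with characteristic roots $\lambda_i$. Thus $T$ is invertible on $\mathcal G$, every model extends to negative times, and a model that vanishes at $m$ consecutive times is zero.

For $\gamma>0$ let $\mathcal S=\{H\in\ell_1:\min_{G\in\mathcal G}\|H-G\|_1\le\gamma\}$. We choose an input with $|u(t)|\le1$ and observe
$$y(t)=\sum_{k=0}^tH_ku(t-k)+w(t),\qquad 0\le t<n,$$
where $H\in\mathcal S$ and the $w(t)$ are independent $N(0,\sigma^2)$, $\sigma>0$. We abbreviate this as $y=\Lambda H+w$. The excess error of a model is
$$\mathcal E(H,G)=\|H-G\|_1-\min_{G'\in\mathcal G}\|H-G'\|_1 .$$

**Definition 1:** Fix $0<\xi<1/2$. The *uniform error* $\varepsilon_n$ is the infimum of the $\epsilon$ for which there are an input, a Borel algorithm $\hat G(y)\in\mathcal G$, and a Borel set $\mathcal A$ with $\mathrm{Prob}\{w\in\mathcal A\}\ge1-\xi$, such that
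$$\mathcal E(H,\hat G(\Lambda H+w))\le\epsilon\quad\text{for all }H\in\mathcal S,\ w\in\mathcal A .$$
The *weak error* $\varepsilon_n^{\rm w}\le\varepsilon_n$ is defined in the same way, except that $\mathcal A$ may depend on $H$.

The first is the criterion of [11], and the second is the usual minimax criterion.

**Definition 2:** The class is *lightly damped* if $|G_0|<2\sup_{k\ge1}|G_k|$ for every nonzero $G\in\mathcal G$.

Write the poles as $\rho e^{\pm\mathrm i\omega}$ and call the angle $\omega$ *rational* if $\omega/\pi\in\mathbb Q$. Real poles have rational angles. Say that $\omega$ satisfies $(D_\mu)$ if, for some $\kappa$ and all integers $0=k_1<\dots<k_{2\mu}$,
$$\big|\det\big[k_l^{\,j}e^{\pm\mathrm ik_l\omega}\big]\big|\ge(1+k_{2\mu})^{-\kappa}.$$
Rows are indexed by $l$, and columns by the sign and $0\le j<\mu$. Condition $(D_1)$ is the usual Diophantine condition $2|\sin k\omega|\ge(1+k)^{-\kappa}$.

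**Definition 3:** The class is *regular* if each conjugate pair with irrational angle shares its modulus with no other pole and satisfies $(D_1)$ and $(D_\mu)$, where $\mu$ is its multiplicity.

**Proposition 1:** (a) If $\prod_i|\lambda_i|>1-2^{-m}$, the class is lightly damped. (b) Almost every $\omega$ satisfies $(D_\mu)$ for all $\mu$.

The proof is in the appendix. Our main result follows.

**Theorem 1:** Let $\mathcal G$ be lightly damped.

1. If all angles are rational, then $\varepsilon_n\asymp\sqrt{\log\log n/n}$.
2. If some angle is irrational, then $\varepsilon_n\big/\sqrt{\log\log n/n}\to\infty$.
3. If some angle is irrational and $\mathcal G$ is regular, then
$$\varepsilon_n\asymp\sqrt{\frac{\log^*n\,\log\log n}{n}} .$$

The dependence on arithmetic persists under the weaker criterion.

**Theorem 2:** Let $\mathcal G$ be lightly damped. Then $\varepsilon_n^{\rm w}\asymp n^{-1/2}$ if and only if all angles are rational. In case 3 of Theorem 1,
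$$c\sqrt{\log^*n/n}\le\varepsilon_n^{\rm w}\le C\log^*n/\sqrt n .$$

*b) Example:* Let $m=1$. If $|\lambda|\le1/2$, the first tap of a model weighs at least as much as all the others together, so $(H_0\lambda^k)_k$ is always a best model. Lemma 1 below then gives $\varepsilon_n=O(n^{-1/2})$. If $|\lambda|>1/2$, the class is lightly damped and $\varepsilon_n/\varepsilon^{\rm w}_n\asymp\sqrt{\log\log n}$. The two criteria thus have different rates already for one parameter. The example in Section V-E of [11] has its pole exactly at the threshold.

*c) Example:* The denominators $1-0.9z^{-1}+0.81z^{-2}$ and $1-z^{-1}+0.81z^{-2}$ both give lightly damped classes. The first has $\omega=\pi/3$ and falls under case 1. The second has $\cos\omega=5/9$, so its angle is irrational. It falls under case 3, because an algebraic $\alpha$ on the unit circle that is not a root of unity satisfies $|\alpha^k-1|\ge(1+k)^{-\kappa}$ for some $\kappa$ [1].

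## III. SMALL VALUES OF A MODEL

The upper bounds are governed by
$$\nu(t)=\sup\Big\{\sum_k|G_k|\,\mathbf 1\{|G_k|\le1\}:\ G\in\mathcal G,\ \|G\|_1\le t\Big\},\qquad t\ge2 .$$
Exponential decay gives $1\le\nu(t)\le C\log t$. By scaling, if $D\in\mathcal G$, $\|D\|_1\le t$ and $s\ge1$, then
$$\sum_{|D_k|\le s}|D_k|\le s\,\nu(t),\qquad \#\{k:s/2<|D_k|\le s\}\le2\nu(t).\tag{1}$$

**Proposition 2:** If all angles are rational, $\nu$ is bounded. If $\mathcal G$ is regular, $\nu(t)\le C\log^*t$.

*Proof:* Choose a positive integer $q$ with $q\omega\in2\pi\mathbb Z$ for every rational angle, and treat the residue classes of $k$ modulo $q$ separately. This replaces each pole by its $q$th power. Condition $(D_\mu)$ survives, since the determinant for $q\omega$ at $(k_l)$ is a constant multiple of that for $\omega$ at $(qk_l)$. So we may assume $\mathcal G=\mathcal G^1\oplus\dots\oplus\mathcal G^r$, with moduli $\rho_1>\dots>\rho_r$, where each summand belongs to one positive pole or to one pair satisfying $(D_\mu)$.

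Rescaling a Jordan basis gives, for any $\delta>0$, a norm on $\mathcal G^i$ with
$$e^{-\delta}\rho_i|F|_i\le|TF|_i\le e^{\delta}\rho_i|F|_i .$$
Let $\|G\|_1\le t$ and write $G=\sum G^i$, omitting zero components. Put $a_i(k)=|T^kG^i|_i$ and $a_0(k)=1$. For small $\delta$ there is $\theta<1$ such that every ratio $a_j/a_i$ with $j>i$ is multiplied by at most $\theta$ at each step.

Consequently the smallest index maximizing $a_i(k)$ is nonincreasing in $k$. It equals $i$ on an interval $I_i$. The last interval is $I_0=[k_0,\infty)$ with $k_0\le C\log t$. There $|G_k|\le C\theta^{k-k_0}$, so $I_0$ contributes a bounded amount to $\nu(t)$.

Fix $i\ge1$, and let $d(k)$ be the distance from $k\in I_i$ to the nearer endpoint. Comparison with the left endpoint for $j>i$, and with the right endpoint for $j<i$, gives $a_j(k)\le\theta^{d(k)}a_i(k)$. Hence $|G_k|\le1=a_0(k)$ implies
$$|G^i_k|\le C\theta^{d(k)}a_i(k).\tag{2}$$
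It remains to count the solutions of (2).

For a positive pole, $G^i_k=P(k)\rho_i^k$ with $P$ a polynomial, and $a_i(k)\le C\rho_i^k\sum_j|P^{(j)}(k)|$. This is at most $C|G^i_k|$ unless $k$ is within distance $1$ of a root of $P$. Outside these boundedly many exceptions, (2) forces $d(k)\le C$. The count is therefore bounded.

For a pair of multiplicity $\mu$, take solutions $k_1<\dots<k_{2\mu}$ in the same half of $I_i$, with all $d(k_l)\in[d,d']$. Let $F=T^{k_1}G^i$. Since $|T^jF|_i\le C(1+j)^m\rho_i^j|F|_i$, inequality (2) gives
$$\rho_i^{-j}|F_j|\le C\theta^d(1+d')^m|F|_i\qquad\text{for } j=k_l-k_1 .$$
Recover the coefficients of $F$ from these values by Cramer's rule. Condition $(D_\mu)$ yields $|F|_i\le C\theta^d(1+d')^C|F|_i$, so $d\le C\log(2+d')$.

Now list the solutions in one half of $I_i$ by decreasing $d(k)$. Every $2\mu-1$ steps replace a distance $d'$ by at most $C\log(2+d')$. There are thus $O(\log^*t)$ solutions. ■

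For the converse, define a *pattern* to be a model $F$ together with a finite or infinite sequence of positive integers $d_j$ such that
$$d_{j+1}\ge3d_j,\qquad 1\le F_{-d_j}\le2 .$$
Every class has a pattern of length one.

**Proposition 3:** If some angle $\omega$ is irrational, there is an infinite pattern. If $\omega$ satisfies $(D_1)$, it can be chosen with $\#\{j:d_j\le x\}\ge c\log^*x$ for large $x$.

*Proof:* Take $F_k=\rho^k\sin(\phi+k\omega)$. When $\rho^d\le1/3$, we have $1\le F_{-d}\le2$ for $\phi$ in the arc
$$I(d)=d\omega+[\arcsin\rho^d,\ \arcsin2\rho^d]\pmod{2\pi}.$$
This arc has length at least $\rho^d$ and lies in $d\omega+[0,\pi\rho^d]$.

Choose $d_1$ with $\rho^{d_1}\le1/3$. Let $d_{j+1}$ be the least $d\ge3d_j$ for which $d\omega$ lies in the first half of $I(d_j)$. It exists by irrationality. As $\pi\rho^{3d_j}\le\rho^{d_j}/2$, the arcs are nested, and we take $\phi$ in their intersection.

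Suppose $(D_1)$ holds and put $\delta=\rho^{d_j}/2$. By the pigeonhole principle, some positive integer $q\le C/\delta$ has $q\omega$ within $\delta$ of $2\pi\mathbb Z$. By $(D_1)$ this distance is at least $c\delta^\kappa$. The points $(3d_j+lq)\omega$ with $0\le l\le C\delta^{-\kappa}$ therefore meet every closed arc of length $\delta$. Thus $d_{j+1}\le e^{Cd_j}$, which gives the count. ■

## IV. A CONVEX ALGORITHM

No damping assumption is used in this section. Choose $L\asymp\log n$ so that
$$\sum_{k\ge L}|G_k|\le\|G\|_1/n\qquad\text{for all }G\in\mathcal G.\tag{3}$$

### A. Input and Instruments

**Lemma 1:** There are an input, a linear estimate $\hat H$ of the first $L$ taps, and a centered Gaussian vector $Z=Z(w)$ with covariance at most $CI$, with the following property. On an event $\Omega=\{\|Z\|_\infty\le C\sqrt\chi\}$, whose probability tends to one,
$$|\hat H_k-H_k|\le n^{-1/2}(|Z_k|+C)\qquad\text{for all }k<L,\ H\in\mathcal S .$$

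*Proof:* Let $M=\lfloor n/9\rfloor$, and let $c_t$ be the Fourier coefficients of $\exp(\mathrm iM\vartheta|\vartheta|/\pi)$ on $[-\pi,\pi]$. They are real, and their translates are orthonormal.

Van der Corput's lemma [12, Ch. VIII] bounds $|\int e^{\mathrm i\varphi}|$ over an interval by $Ca^{-1/2}$ if $|\varphi''|\ge a$, and by $C/a$ if $\varphi'$ is monotone with $|\varphi'|\ge a$. Applied on each half of $[-\pi,\pi]$, it gives $|c_t|\le C_0M^{-1/2}$ for all $t$, and $|c_t|\le C/|t|$ for $|t|>4M$.

Put $v(t)=c_{t-4M}$ for $0\le t\le8M$, and $v(t)=0$ otherwise. The discarded coefficients have ℓ₂ norm $O(n^{-1/2})$. So, uniformly in the lag, the autocorrelation of $v$ is within $Cn^{-1/2}$ of the unit impulse.

Use the input $u=\alpha v$ with $\alpha=\sqrt M/C_0$, and form
$$x_k=\alpha^{-1}\sum_tv(t-k)y(t),\qquad k<L .$$
Then $x=\mathcal RH+n^{-1/2}Z$, where $\mathcal R$ is linear and $\|(\mathcal R-P_L)H\|_\infty\le Cn^{-1/2}\|H\|_1$. The covariance of $Z$ has norm at most $C(1+Ln^{-1/2})$. The claim about the probability of $\Omega$ follows by a union bound.

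The set $\mathcal S$ is unbounded along $\mathcal G$, so one correction is needed. The map $P_m\mathcal R$ has a uniformly bounded inverse on $\mathcal G$. Let $\tilde G\in\mathcal G$ solve $P_m\mathcal R\tilde G=P_mx$. Comparing $\tilde G$ with a best model for $H$ shows that $\|H-\tilde G\|_1\le C$ on $\Omega$. Set $\hat H=x-(\mathcal R-P_L)\tilde G$. Then
$$\hat H-P_LH=n^{-1/2}Z+(\mathcal R-P_L)(H-\tilde G),$$
which proves the lemma. ■

### B. The Smoothed Fit

Let $\varrho(x)=|x|+e^{-|x|}$. It is strictly convex, with derivative $\psi(x)=\operatorname{sgn}(x)(1-e^{-|x|})$. For a scale $n^{-1/2}\le\tau\le\sqrt{\chi/n}$, the algorithm is
$$\hat G=\operatorname*{argmin}_{G\in\mathcal G}\ \sum_{k<L}\varrho\big((\hat H_k-G_k)/\tau\big).\tag{4}$$

For the analysis, work on $\Omega$ and divide $H$, $\hat H$ and all models by $\tau$. In these units put $\eta_k=\hat H_k-H_k$ and $f(G)=\sum_{k<L}|H_k-G_k|$, and let $G^*$ be a best model for $H$.

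We have $f(G^*)\le\gamma\sqrt n$. Since $|x|\le\varrho(x)\le|x|+1$, also $f(\hat G)\le f(G^*)+2\|\eta\|_1+L$. Together with (3), this gives
$$\|\hat G-G^*\|_1\le n,\qquad \mathcal E(H,\hat G)\le f(\hat G)-f(G^*)+1.\tag{5}$$

The next lemma shows that taps at which two models differ greatly contribute almost nothing to the error.

**Lemma 2:** Let $G^\circ\in\mathcal G$ and let $G$ lie on the segment from $G^\circ$ to $\hat G$. Put $D=G^\circ-G$ and $R_k=\max\{|D_k|,|H_k-G^\circ_k|\}$. Then $f(G)-f(G^\circ)\le\sum_{k<L}\Gamma_k$, where
$$\Gamma_k=\min\Big\{2|D_k|,\ \ 2e^{-R_k/4}+6|\eta_k|\,\mathbf 1\{R_k\le6e^{2|\eta_k|}\}\Big\}.$$

*Proof:* Let $r=H-G$. The objective in (4) has nonnegative derivative at $G$ in the direction $D$, so $\sum_k\psi(r_k+\eta_k)D_k\le0$. It suffices, dropping the index, to show that
$$U=|r|-|r-D|-\psi(r+\eta)D\le\Gamma .$$
Clearly $U\le2|D|$. Put $x=|r+\eta|$. Since $1-|\psi(r+\eta)|=e^{-x}$ and $|r-D|\ge R-|r|$,
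$$U\le|r|-\psi(r+\eta)r-e^{-x}(R-|r|).$$
If $x\ge|\eta|$, then $r(r+\eta)\ge0$ and $|r|\le2x$. Hence $U\le e^{-x}(4x-R)\le4e^{-1-R/4}$.

If $x<|\eta|$, then $|r|\le2|\eta|$ and $U\le6|\eta|-e^{-|\eta|}R$. This is negative when $R>6e^{2|\eta|}$. ■

### C. Error Bounds

**Proposition 4:** If $\nu(n)\le\sqrt\chi$, then $\varepsilon_n\le C\sqrt{\nu(n)\chi/n}$.

*Proof:* Write $\nu=\nu(n)$ and take $\tau=\sqrt{\chi/(\nu n)}$. On $\Omega$,
$$|\eta_k|\le\sqrt{\nu/\chi}\,(|Z_k|+C)\le C\sqrt\nu .$$
So there is a deterministic $B=e^{C\sqrt\nu}$ that exceeds every $6e^{2|\eta_k|}$. For $D\in\mathcal G$ with $\|D\|_1\le n$, let
$$K(D)=\{k<L:1<|D_k|\le B\}.$$
By (1), $|K(D)|\le C\nu^{3/2}\le\chi$.

The set $K(D)$ is determined by the signs of $4L$ affine functions on an $m$-dimensional space. There are thus at most $(CL)^m\le e^{C\chi}$ such sets. Each satisfies $\mathbb E\exp(c\sum_{k\in K}Z_k^2)\le2^{|K|}$. By a union bound, with probability tending to one, all of them have $\sum_{k\in K}Z_k^2\le C\chi$.

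This event does not depend on $H$. On its intersection with $\Omega$, we have $\sum_{k\in K(D)}\eta_k^2\le C\nu$ for all $H$ and all such $D$.

Apply Lemma 2 with $G=\hat G$ and $G^\circ=G^*$, noting that $\|D\|_1\le n$ by (5). Separating the cases $|\eta_k|\le1$ and $|\eta_k|>1$, and using $6e^2<64$,
$$\sum_k\Gamma_k\le2\!\sum_{|D_k|\le1}\!|D_k|+2\!\sum_{|D_k|>1}\!e^{-|D_k|/4}+6\,\#\{k:1<|D_k|\le64\}+6\!\sum_{k\in K(D)}\!\eta_k^2 .$$
The first three terms are $O(\nu)$ by (1), and the last was just bounded. By (5), the excess error in the original units is at most $C\nu\tau$. ■

**Proposition 5:** For every class, $\varepsilon_n^{\rm w}\le C\nu(n)/\sqrt n$.

*Proof:* See the appendix.

## V. FUNDAMENTAL LOWER BOUNDS

In this section $\mathcal G$ is lightly damped. By compactness there is $1\le\beta<2$ with $|G_0|\le\beta\sup_{k\ge1}|G_k|$ on $\mathcal G$.

### A. Systems Whose Best Model Depends on Prescribed Taps

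**Lemma 3:** Let $K$ be a set of indices and $D\in\mathcal G$. Let $V\in\ell_1$ agree with $D$ on $K$ and satisfy $2\|V-D\|_1\le\gamma$. Then there are $H^\pm\in\mathcal S$ with $H^+-H^-=2V$, having best models $\pm D$, such that
$$\mathcal E(H^\pm,G)\ge(2-\beta)\sum_{k\in K}|G_k\mp D_k|\qquad\text{for all }G\in\mathcal G .$$

*Proof:* We first construct a sequence $s$ that annihilates $\mathcal G$. By the Hahn–Banach theorem in $c_0$ and shift invariance, there is $(p_j)_{j\ge1}$ with $\|p\|_1\le\beta$ and
$$G_k+\sum_{j\ge1}p_jG_{k+j}=0\qquad\text{for all }G\in\mathcal G,\ k\ge0 .$$
Let $\alpha_k=\beta-1$ on $K$ and $\alpha_k=1$ elsewhere. With $\operatorname{sgn}0=1$, define recursively (compare [5], [6])
$$x_k=\sum_{j=1}^kp_jv_{k-j},\qquad s_k=\alpha_k\operatorname{sgn}x_k,\qquad v_k=s_k-x_k .$$
By induction, $|x_k|\le\beta$ and $|v_k|\le\max\{\alpha_k,\beta-\alpha_k\}\le1$. Hence
$$\langle s,G\rangle=\sum_kv_k\Big(G_k+\sum_jp_jG_{k+j}\Big)=0 .$$

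Put $W=V-D$ and $H_k^\pm=s_k|W_k|\pm V_k$. The residual $H^\pm\mp D=s|W|\pm W$ vanishes on $K$. Elsewhere it is zero or has the sign of $s$. Therefore
$$\|H^\pm\mp D\|_1=\langle s,H^\pm\rangle\le2\|W\|_1\le\gamma .$$
For any model $G$, with $r=H^\pm-G$,
$$\|r\|_1-\langle s,H^\pm\rangle=\sum_k(|r_k|-s_kr_k)\ge(2-\beta)\sum_{k\in K}|r_k| .$$
This proves both the optimality of $\pm D$ and the stated bound. ■

### B. Arbitrary Inputs

An input could be tuned to detect a given perturbation on $K$. Lemma 3 leaves $V$ free outside $K$, and we use this freedom to defeat every input.

**Proposition 6:** Fix a pattern. Let $J=\lfloor(\log n)^{1/3}\rfloor$ and $N=\#\{j:d_j\le J\}$. Then
$$\varepsilon_n\ge c\sqrt{N\chi/n},\qquad \varepsilon_n^{\rm w}\ge c\sqrt{N/n}.$$

*Proof:* Fix any input, and consider the Riesz product
$$Q(\vartheta)=\sqrt N\ \operatorname{Im}\prod_{j=1}^N\Big(1+\frac{2\mathrm iF_{-d_j}}{\sqrt N}\cos d_j\vartheta\Big)=\sum_kq_ke^{\mathrm ik\vartheta}.$$
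It satisfies $|Q|\le\sqrt N(1+16/N)^{N/2}\le e^8\sqrt N$. The $q_k$ are real and vanish for $|k|\ge3J/2$. Since $d_{j+1}\ge3d_j$, the sums $\sum_j\epsilon_jd_j$ with $\epsilon_j\in\{0,\pm1\}$ are distinct, so $q_{-d_j}=F_{-d_j}$.

For $1\le i\le J$ define
$$q^i_k=q_{k-4iJ},\qquad D^i_k=F_{k-4iJ},\qquad K_i=\{4iJ-d_j:j\le N\}.$$
The $q^i$ have disjoint supports, and $q^i=D^i$ on $K_i$. Moreover $\|q^i\|_1\le CJ^2$ and $\|D^i\|_1\le e^{CJ^2}=n^{o(1)}$. Parseval's identity gives
$$\|\Lambda q^i\|_2\le\|Q\|_\infty\|u\|_2\le e^8\sqrt{Nn}.\tag{6}$$

Let $0<\tau\le n^{-1/3}$. Call $V$ *admissible* if
$$V=t\tau\Big(q^i+\sum_{l<i}a_lq^l\Big),\qquad 1\le|t|\le2,\quad \sum_l|a_l|\le(1+J)^J .$$
With $D=t\tau D^i$ and $K=K_i$, Lemma 3 applies, because $\|V-D\|_1\le\tau n^{o(1)}$. It gives two systems in $\mathcal S$ that differ by $2V$. By the triangle inequality, no model has excess error below
$$\epsilon=(2-\beta)N\tau$$
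for both of them.

*The weak bound.* Take $V=\tau q^1$ and $\tau=c/\sqrt{Nn}$. By (6), the two output distributions have total variation distance below $1-2\xi$ when $c$ is small. Hence $\varepsilon_n^{\rm w}\ge\epsilon$.

*The uniform bound.* Take $\tau=\frac12e^{-8}\sigma\sqrt{\log J/(Nn)}$. Suppose an algorithm has excess error below $\epsilon$ for all $H\in\mathcal S$ and $w\in\mathcal A$. Equal outputs produce equal models, so
$$w\in\mathcal A\ \Longrightarrow\ w+2\Lambda V\notin\mathcal A\qquad\text{for every admissible }V.\tag{7}$$

The vectors $x_i=\tau\Lambda q^i/\sigma$ have norm at most $\frac12\sqrt{\log J}$. Orthogonalize them in order, without normalizing, to obtain $\tilde x_i$. Stop if some $\|\tilde x_i\|_2<J^{-1/4}$.

Every Gram–Schmidt multiplier used is at most $J$ in absolute value. By induction, the coefficients of $\tilde x_i$ in terms of $x_1,\dots,x_i$ have absolute sum at most $(1+J)^{i-1}$. Thus $t\sigma\tilde x_i=\Lambda V$ for an admissible $V$ whenever $1\le|t|\le2$.

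If the procedure stops at $i$, then $\mathcal A$ is disjoint from $\mathcal A+2\sigma\tilde x_i$. The probabilities of these two sets differ by $O(J^{-1/4})$, so $\mathrm{Prob}\{w\in\mathcal A\}\le\frac12+o(1)$.

Otherwise the variables $g_i=\langle w,\tilde x_i\rangle/(\sigma\|\tilde x_i\|_2)$, $i\le J$, are independent and standard normal. Each event
$$\|\tilde x_i\|_2\le|g_i|\le2\|\tilde x_i\|_2$$
has probability at least $cJ^{-1/4}e^{-(\log J)/2}=cJ^{-3/4}$. Their union therefore has probability $1-o(1)$.

On this union, take the first such $i$ and reflect $w$ in the hyperplane orthogonal to $\tilde x_i$. All the $|g_l|$ are unchanged, so this map is a measure-preserving involution. It moves $w$ by $2t\sigma\tilde x_i$ with $1\le|t|\le2$. By (7), $\mathcal A$ contains at most one point of each pair, and again $\mathrm{Prob}\{w\in\mathcal A\}\le\frac12+o(1)$.

Since $\xi<1/2$, we obtain $\varepsilon_n\ge\epsilon\ge c\sqrt{N\chi/n}$. ■

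*Proof of Theorems 1 and 2:* The upper bounds follow from Propositions 2, 4 and 5. For the lower bounds use Proposition 6. One can always take $N=1$. By Proposition 3, an irrational angle gives $N\to\infty$, and $(D_1)$ gives $N\ge c\log^*J\asymp\log^*n$. ■

## VI. CONVERGENCE OF THE MODEL ITSELF

Theorem 6 of [11] asserts uniform consistency for general model subspaces. Read as a statement about the optimal model over $\mathcal S$, it needs a further hypothesis, as the next result shows. This is why we measured excess error.

**Theorem 3:** (a) Let $\mathcal G$ be lightly damped. For every $n$, input, algorithm and noise realization, some $H\in\mathcal S$ has a unique best model $G^*$ and yet $\|\hat G-G^*\|_1\ge\gamma/2$.

(b) Suppose instead that every $H\in\ell_1$ has a unique best model. Then some input and algorithm achieve $\sup_{H\in\mathcal S}\|\hat G-G^*\|_1\le Cn^{-1/2}$ with probability at least $1-\xi$, and $\varepsilon_n\asymp n^{-1/2}$.

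*Proof:* (a) Apply Lemma 3 with $K=\{n,\dots,n+m-1\}$, $\|D\|_1=\gamma/2$ and $V=D\mathbf 1_K$. The systems $H^\pm$ produce the same data. Their best models $\pm D$ are unique, because the values on $K$ determine a model, and they are at distance $\gamma$.

(b) Let $\Sigma$ be the set of annihilators $s$ of $\mathcal G$ with $\|s\|_\infty\le1$. It is compact in the product topology. By duality, $G$ is best for $H$ exactly when some $s\in\Sigma$ satisfies $s_kr_k=|r_k|$ for all $k$, where $r=H-G$.

If $\sum_k(1-|s_k|)|D_k|=0$ for some $s\in\Sigma$ and nonzero $D\in\mathcal G$, then both $0$ and $D$ are best for $s|D|$ (compare [10]). This is excluded, so compactness gives $\delta>0$ with
$$\sum_k(1-|s_k|)|D_k|\ge3\delta\|D\|_1\qquad(s\in\Sigma,\ D\in\mathcal G).$$
Fix $L_0$ with $\sum_{k\ge L_0}|D_k|\le\delta\|D\|_1$ on $\mathcal G$.

Let $H,H'$ have best models $G,G'$, residuals $r,r'$ and certificates $s,s'$. With $\bar s=(s+s')/2$,
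$$\tfrac12(s_k-s_k')(r_k-r_k')=(|r_k|-\bar s_kr_k)+(|r_k'|-\bar s_kr_k')\ge(1-|\bar s_k|)|r_k-r_k'| .$$
Put $D=G-G'$ and $h=\|P_{L_0}(H-H')\|_1$, and sum over $k<L_0$. Since $s-s'$ annihilates $D$, the left side is at most $h+\delta\|D\|_1$. The right side is at least $2\delta\|D\|_1-h$. Hence $\|D\|_1\le2h/\delta$.

The best model for the estimate $\hat H$ of Lemma 1 therefore has the claimed accuracy, which also bounds its excess error. For the lower bound, compare the systems $\pm D\in\mathcal G$ with $\|D\|_1=cn^{-1/2}$. Their output distributions are within total variation distance $O(c)$. ■

## VII. CONCLUSIONS

For lightly damped classes, the number of samples needed for uniform excess error $\epsilon$ is of order $\epsilon^{-2}\log\log(1/\epsilon)$ when all pole angles are rational. A generic resonant pair multiplies this by $\log^*(1/\epsilon)$. No bounded open-loop input removes either factor.

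Three questions remain open. We have not found the exact rate for irrational classes that are not regular. For $m\ge2$ we have not classified the classes that are neither lightly damped nor have unique best models. Finally, the weak rate for regular resonant classes is determined only within a factor $\sqrt{\log^*n}$.

## VIII. APPENDIX

*(Proof of Proposition 1)* (a) Let $\mathcal B=\{G\in\mathcal G:\|G\|_\infty\le1\}$ and $\mathcal B'=T^{-1}\mathcal B\supset\mathcal B$. Then $\operatorname{vol}\mathcal B/\operatorname{vol}\mathcal B'=\prod_i|\lambda_i|$.

If the class is not lightly damped, some $F\in\mathcal B'$ has $F_0\ge2$. The set $\{(F+G)/2:G\in\mathcal B',\,G_0>0\}$ and its negative are then disjoint subsets of $\mathcal B'\setminus\mathcal B$. Each has volume $2^{-m-1}\operatorname{vol}\mathcal B'$, so $\prod_i|\lambda_i|\le1-2^{-m}$.

(b) Each determinant is a Laurent polynomial $\Delta$ in $z=e^{\mathrm i\omega}$, with integer coefficients and at most $p=(2\mu)!$ terms. It is not identically zero. Indeed $\Delta(2)\ne0$, because a nonzero real combination of the functions $x^j2^{\pm x}$, $j<\mu$, has at most $2\mu-1$ real zeros.

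The Turán–Nazarov inequality [9] bounds the absolute sum of the coefficients of a polynomial with at most $p$ terms by $(C/|E|)^{p-1}\sup_E|\Delta|$, for any subset $E$ of the circle of positive measure. Hence $\{|\Delta|\le\epsilon\}$ has measure at most $C\epsilon^{1/p}$ for $\epsilon\le1$.

At most $k^{2\mu}$ tuples have $k_{2\mu}=k$. For $\kappa>p(2\mu+1)$, the Borel–Cantelli lemma shows that almost every $\omega$ violates only finitely many of the inequalities. Almost surely none of the determinants vanishes, so increasing $\kappa$ removes the exceptions. ■

*(Proof of Proposition 5)* Take $\tau=n^{-1/2}$, fix $H$, and use the units of Section IV-B. On $\Omega$ we have $|\eta_k|\le\bar\eta_k:=|Z_k|+C$. Let $\nu=\nu(n)$ and $t=A^2\nu$, where $A\ge1$ is a constant to be chosen. The constants $C$ below do not depend on $A$.

Let $\mathcal C_t=\{G\in\mathcal G:f(G)\le\min f+t\}$. By John's theorem there are a center $G^\circ$ and an ellipsoid $E=\{\sum_{i\le m}\alpha_iD^i:\|\alpha\|_2\le1\}$ with
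$$G^\circ+E\subset\mathcal C_t\subset G^\circ+mE .$$
These objects do not depend on the noise. The midpoint of a point of $\mathcal C_{2t}$ and a minimizer of $f$ lies in $\mathcal C_t$, so $\mathcal C_{2t}\subset G^\circ+3mE$.

Put $r^\circ=H-G^\circ$ and $b_k=\max_i|D^i_k|$. Since $\|P_LD^i\|_1\le\gamma\sqrt n+t$, we have $\|D^i\|_1\le n$. Then (1) gives
$$\sum_{b_k\le s}b_k\le ms\nu\qquad(s\ge1).\tag{8}$$

Suppose that $\Omega$ holds and $\hat G\notin\mathcal C_{2t}$. Choose $G$ on the segment from $G^\circ$ to $\hat G$ with $f(G)=\min f+2t$. Lemma 2 gives $t\le\sum_k\Gamma_k$, with $|D_k|\le3m^{3/2}b_k$. Divide the indices $k<L$ into three deterministic groups.

1. Indices with $b_k\le A$ contribute at most $CA\nu$, by (8).

2. If $b_k>A$ and $|r_k^\circ|\ge b_k/2$, then
$$\Gamma_k\le2e^{-b_k/8}+6\bar\eta_k\mathbf 1\{b_k\le12e^{2\bar\eta_k}\}.$$
The right side has expectation at most $C/b_k$. By (8), these expectations sum to at most $C\nu$.

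3. If $b_k>A$ and $|r^\circ_k|<b_k/2$, use $\Gamma_k\le2+6\bar\eta_k$. There are at most $2mt/A$ such indices, because for each $i$
$$2\sum_{k<L}(|D^i_k|-|r^\circ_k|)_+=f(G^\circ+D^i)+f(G^\circ-D^i)-2f(G^\circ)\le2t .$$

Thus $A^2\nu\le X$ on this event, where $X$ is a nonnegative random variable with $\mathbb EX\le CA\nu$. By Markov's inequality the event has probability at most $C/A$, which is below $\xi/2$ for large $A$. On the rest of $\Omega$, (5) bounds the excess error in the original units by $(2t+1)\tau$. ■
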